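# A short proof of the contraction rate for empirical Bayes scaling of Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scale of a Gaussian prior is often chosen by maximizing the marginal likelihood. For the white noise model, Szabó, van der Vaart and van Zanten determined the contraction rate of the resulting posterior distribution and showed that it is sharp. We give a short proof of their theorem, including both lower bounds. The likelihood equation turns the posterior risk into the sum of a decreasing function of the scale, which involves only the signal, and an increasing function, which involves only the noise. Comparing the likelihood at two points bounds both. The only property of the noise that enters is the law of large numbers for its squares. The argument yields the exact order of the contraction rate for every nonzero square summable signal.

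**AMS 2000 subject classifications:** Primary 62G05; secondary 62G20.

**Keywords and phrases:** Empirical Bayes, marginal likelihood, Gaussian white noise, oracle inequality, rate of contraction.

## 1. Introduction

A Gaussian prior on a function has a scale, and this scale decides how strongly the posterior distribution smooths the data. Since the best value depends on the unknown function, it is usually estimated, often by maximizing the marginal likelihood. In spline smoothing this is the generalized maximum likelihood method (see [9, 6]). Its analysis is complicated by the fact that the estimated scale is defined implicitly, by a criterion that may have several local maxima, and depends on the same data as the posterior into which it is substituted.

Szabó, van der Vaart and van Zanten [8] carried out this analysis in the white noise model. Their main theorem concerns a prior of regularity $\alpha$ and a signal of regularity $\beta$. The posterior contracts at the minimax rate if $\beta<1/2+\alpha$, loses a logarithmic factor at $\beta=1/2+\alpha$, and does not profit from further smoothness beyond this point. Their proof first locates the estimated scale, by studying the derivative of the log-likelihood on three ranges, and then bounds the posterior risk uniformly over the interval found. This takes four chaining arguments. Sharpness is proved separately, with Anderson's lemma.

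Two later papers are closest to the present one. Sniekers and van der Vaart [7] treat fixed design regression, with the scale restricted to an interval. They work with the values of the criterion instead of its derivative, and obtain an oracle inequality. We take from them this starting point and the form of the benchmark (2.6) below. Their argument splits off two centered random processes, which must be controlled uniformly in the scale. Rousseau and Szabó [5] obtain upper and lower rates for individual signals in general models, by means of small ball probabilities, tests and coverings of the set of hyperparameters. For discrete sets of hyperparameters there are also the variational approach of [10] and the direct likelihood ratio bounds of [1], the latter with a logarithmic loss.

In this paper we prove the main theorem of [8] without first locating the estimated scale, and without maximal inequalities, entropy bounds or tests. Two observations make this possible. First, at a maximum of the likelihood the posterior risk satisfies an exact identity, in which the products of signal and noise have cancelled. Second, in a difference of two log-likelihoods all squared observations carry weights of one sign, so that signal and noise can be separated term by term. Afterwards the noise appears in a single weighted sum of squares, which depends on neither the signal nor the sample size, and the law of large numbers applies. The upper and lower rates then follow together from Chebyshev's inequality.

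Several ingredients are borrowed. The parametrization by $\nu$ and the use of Chebyshev's inequality under the posterior are from [8]. The form (3.2) of the likelihood equation is familiar from MacKay [4]. Monotonicity of shrinkage weights, combined with summation by parts, is a standard tool for ordered linear smoothers (see Kneip [3]). Arguing deterministically once the partial sums of the squared errors are controlled is also common in inverse problems (e.g. [2]). We have not seen the risk identity (2.8) elsewhere.

Section 2 contains the statements, and Sections 3 and 4 the proofs, which use one elementary lemma proved in the appendix. The other two theorems of [8], on the asymptotics of the scale itself and on the hierarchical Bayes method, are neither used nor reproved.

The notation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The norm of $\ell^2$ is $\|\cdot\|$.

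## 2. Main results

### 2.1. Setup

The observation is the sequence

$$X_k=\theta_{0,k}+\frac{1}{\sqrt n}Z_k,\qquad k=1,2,\ldots,\tag{2.1}$$

where $\theta_0\in\ell^2$ and the $Z_k$ are independent standard normal variables. Probabilities in this model are denoted by $\mathrm P_0$. Regularity $\beta>0$ of the signal means that, for some $C>0$ and all $k$,

$$\theta_{0,k}^2\le C^2k^{-1-2\beta}.\tag{2.2}$$

Fix $\alpha>0$ and put $p=1+2\alpha$. The prior with scale $\tau$ is $\bigotimes_k N(0,\tau^2k^{-p})$. We index it by $\nu=(n\tau^2)^{1/p}$, and write

$$\mu_k=\sqrt n\,\theta_{0,k},\qquad Y_k=\sqrt n\,X_k=\mu_k+Z_k,\qquad w_k(\nu)=\frac{\nu^p}{k^p+\nu^p}.$$

The weights $w_k(\nu)$ lie in $[0,1)$ and increase with $\nu$. By conjugacy, under the posterior distribution $\Pi_\nu(\cdot\mid X)$ the coordinates are independent, with

$$\sqrt n\,\theta_k\sim N\bigl(w_k(\nu)Y_k,\;w_k(\nu)\bigr).\tag{2.3}$$

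The marginal log-likelihood $\ell_n$, relative to the law of pure noise, is given by

$$2\ell_n(\nu)=\sum_k w_k(\nu)Y_k^2-D(\nu),\qquad D(\nu)=\sum_k\log\Bigl(1+\frac{\nu^p}{k^p}\Bigr).\tag{2.4}$$

Let $\hat\nu_n$ be any measurable choice of a global maximizer of $\ell_n$ on $[0,\infty)$. The empirical Bayes posterior is $\Pi_{\hat\nu_n}(\cdot\mid X)$, where $\nu=0$ gives the point mass at zero. In [8] the endpoint $0$ is left out. Section 4.3 shows that this makes no difference if $\theta_0\neq0$, and that the endpoint has to be provided for if $\theta_0=0$.

### 2.2. Main results

The signal and the noise enter through the functions

$$B_n(\nu)=\sum_k\bigl(1-w_k(\nu)\bigr)\mu_k^2,\qquad V(\nu)=\sum_k w_k(\nu)Z_k^2.\tag{2.5}$$

The first is nonincreasing and deterministic. The second is nondecreasing and does not depend on $n$ or $\theta_0$. We compare the scaled posterior risk $R_n$ with a deterministic benchmark $\rho_n$, where

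$$R_n=n\int\|\theta-\theta_0\|^2\,\Pi_{\hat\nu_n}(d\theta\mid X),\qquad \rho_n=\inf_{\nu\ge0}\bigl(B_n(\nu)+\nu\bigr).\tag{2.6}$$

By the strong law of large numbers, almost surely

$$\frac1m\sum_{k=1}^m Z_k^2\to1,\qquad m\to\infty.\tag{2.7}$$

The first theorem is a deterministic statement about sequences with this property.

**Theorem 2.1.** *Let $Z$ be a real sequence satisfying (2.7). There are finite positive numbers $K=K(\alpha)$ and $N=N(\alpha,Z)$ such that the following holds for every $n$ and every $\theta_0\in\ell^2$. The function $\ell_n$ attains its maximum on $[0,\infty)$, and for every maximizer $\hat\nu_n$,*

$$R_n=B_n(\hat\nu_n)+V(\hat\nu_n),\tag{2.8}$$

$$K^{-1}(\rho_n-N)\le R_n\le K(\rho_n+N).\tag{2.9}$$

The second theorem is the main result of [8], where it is also Theorem 2.2. Put

$$\varepsilon_{n,\alpha,\beta}=\begin{cases}n^{-\beta/(1+2\beta)},&\beta<1/2+\alpha,\\ n^{-\beta/(1+2\beta)}(\log n)^{(1/2)/(1+2\beta)},&\beta=1/2+\alpha,\\ n^{-(1/2+\alpha)/(2+2\alpha)},&\beta>1/2+\alpha.\end{cases}$$

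**Theorem 2.2** (Szabó, van der Vaart and van Zanten). *Assume (2.2).*

(i) *Whenever $M_n\to\infty$,*
$$\Pi_{\hat\nu_n}\bigl(\theta:\|\theta-\theta_0\|\le M_n\varepsilon_{n,\alpha,\beta}\mid X\bigr)\xrightarrow{\mathrm P_0}1.$$

(ii) *Suppose also that $\theta_{0,k}^2\ge c^2k^{-1-2\beta}$ for some $c>0$ and all $k$. Then, for every small enough $m>0$,*
$$\Pi_{\hat\nu_n}\bigl(\theta:\|\theta-\theta_0\|<m\varepsilon_{n,\alpha,\beta}\mid X\bigr)\xrightarrow{\mathrm P_0}0.$$

(iii) *For $\beta>1/2+\alpha$ the conclusion of (ii) holds as soon as $\theta_0\ne0$.*

The proof gives somewhat more. For every nonzero $\theta_0\in\ell^2$ the posterior concentrates between two spheres around $\theta_0$, whose radii are multiples of $\sqrt{\rho_n/n}$ by constants depending on $\alpha$ only (see (4.4)). In particular, a large constant can take the place of $M_n$. Furthermore, normality of the errors is not used. For the procedure defined by (2.3) and (2.4), Theorem 2.2 holds for any random sequence $Z$ that satisfies (2.7) almost surely.

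## 3. Proof of Theorem 2.1

Fix a sequence $Z$ satisfying (2.7). We first show that $V$ and $D$ grow linearly, and that $D$ has the larger slope. We then prove (2.8), and finally (2.9) and the existence of a maximizer. The constants in $\lesssim$ depend only on $\alpha$ in this section.

### 3.1. Asymptotic behavior of $V$ and $D$

For $\nu>0$ we have $V(\nu)=\sum_kf(k/\nu)Z_k^2$ and $D(\nu)=\sum_kg(k/\nu)$, where

$$f(x)=\frac1{1+x^p},\qquad g(x)=\log(1+x^{-p}).$$

Both functions are decreasing and integrable on $(0,\infty)$. Let $\kappa=\int_0^\infty f$. Since $-xg'(x)=pf(x)$, partial integration gives $\int_0^\infty g=p\kappa$. By Lemma A.1 both series converge, and

$$V(\nu)/\nu\to\kappa,\qquad D(\nu)/\nu\to(1+2\alpha)\kappa,\qquad \nu\to\infty.$$

Hence there is a smallest positive integer $N=N(\alpha,Z)$ such that, for all $\nu\ge N$,

$$\tfrac12\kappa\nu\le V(\nu)\le D(\nu)\le2p\kappa\nu,\qquad D(\nu)-(1+\alpha)V(\nu)\ge\tfrac12\alpha\kappa\nu.\tag{3.1}$$

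### 3.2. Posterior risk at a point of maximum

On a bounded interval $[0,T]$, the $k$th terms of the series in (2.4) and their derivatives are bounded by a multiple of $k^{-p}(1+Y_k^2)$. This is summable, because $\mu\in\ell^2$ and $\sum_k k^{-p}Z_k^2\le2V(1)$. So $\ell_n$ is continuously differentiable on $[0,\infty)$ and may be differentiated termwise. As $\nu w_k'=pw_k(1-w_k)$ and $\nu D'=p\sum_kw_k$, we get

$$2\nu\,\ell_n'(\nu)=p\sum_k\bigl(w_k(1-w_k)Y_k^2-w_k\bigr).$$

The left side vanishes at a maximizer $\hat\nu_n$, whether this is positive or zero. Thus, with $w_k=w_k(\hat\nu_n)$,

$$\sum_kw_k=\sum_kw_k(1-w_k)Y_k^2.\tag{3.2}$$

We compute $R_n$ from (2.3) and substitute (3.2) for the sum of the variances:

$$\begin{aligned}R_n&=\sum_k(w_kY_k-\mu_k)^2+\sum_kw_k\\&=\sum_k\bigl((w_kY_k-\mu_k)^2+w_k(1-w_k)Y_k^2\bigr)\\&=\sum_k\bigl((1-w_k)\mu_k^2+w_k(Y_k-\mu_k)^2\bigr).\end{aligned}$$

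In the last step both summands equal $w_kY_k^2-2w_kY_k\mu_k+\mu_k^2$. Since $Y_k-\mu_k=Z_k$, this is (2.8).

### 3.3. Comparison with a fixed scale

For $0\le s\le t$,

$$2\ell_n(t)-2\ell_n(s)=\sum_k\bigl(w_k(t)-w_k(s)\bigr)Y_k^2-D(t)+D(s).$$

The coefficients $w_k(t)-w_k(s)$ are nonnegative, so in every term we may insert the elementary bounds

$$\tfrac12\mu_k^2-Z_k^2\le Y_k^2\le(1+1/\alpha)\mu_k^2+(1+\alpha)Z_k^2.$$

Summed against these coefficients, $\mu_k^2$ gives $B_n(s)-B_n(t)$ and $Z_k^2$ gives $V(t)-V(s)$. Because $B_n$, $V$ and $D$ are nonnegative, it follows that

$$2\ell_n(t)-2\ell_n(s)\le(1+1/\alpha)B_n(s)+D(s)-\bigl(D(t)-(1+\alpha)V(t)\bigr),\tag{3.3}$$

$$2\ell_n(t)-2\ell_n(s)\ge\tfrac12\bigl(B_n(s)-B_n(t)\bigr)-V(t)-D(t).\tag{3.4}$$

By (3.1) and (3.3) with $s=0$, the continuous function $\ell_n$ tends to $-\infty$ at infinity. It therefore has a maximizer $\hat\nu_n$. Take any $\nu\ge N$.

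If $\hat\nu_n\ge\nu$, then $B_n(\hat\nu_n)\le B_n(\nu)$ by monotonicity. The left side of (3.3) is nonnegative for $(s,t)=(\nu,\hat\nu_n)$, and so by (3.1)

$$V(\hat\nu_n)\lesssim D(\hat\nu_n)-(1+\alpha)V(\hat\nu_n)\le(1+1/\alpha)B_n(\nu)+D(\nu)\lesssim B_n(\nu)+\nu.$$

If $\hat\nu_n<\nu$, then $V(\hat\nu_n)\le V(\nu)\lesssim\nu$ by monotonicity. The left side of (3.4) is nonpositive for $(s,t)=(\hat\nu_n,\nu)$, and so by (3.1)

$$B_n(\hat\nu_n)\le B_n(\nu)+2V(\nu)+2D(\nu)\lesssim B_n(\nu)+\nu.$$

In both cases (2.8) gives $R_n\lesssim B_n(\nu)+\nu$. For arbitrary $\nu\ge0$ we apply this at $\nu+N$ and use $B_n(\nu+N)\le B_n(\nu)$. Taking the infimum over $\nu$ yields $R_n\lesssim\rho_n+N$, the upper bound in (2.9).

For the lower bound, note that $\nu\le N+2V(\nu)/\kappa$ for all $\nu\ge0$, by (3.1). Therefore, again by (2.8),

$$\rho_n\le B_n(\hat\nu_n)+\hat\nu_n\le N+(1+2/\kappa)R_n.\qquad\square$$

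## 4. Proof of Theorem 2.2

Theorem 2.1 applies almost surely, and $N$ is now a finite random variable whose distribution does not depend on $n$. It remains to evaluate $\rho_n$ and to pass from the posterior risk to posterior probabilities. The constants in $\lesssim$ may now depend on everything except $n$, $t$ and $Z$.

### 4.1. The order of $\rho_n$

Because $B_n$ is nonincreasing, for every $t\ge0$,

$$\min\bigl(B_n(t),t\bigr)\le\rho_n\le B_n(t)+t.\tag{4.1}$$

For $t\ge1$ we have $1-w_k(t)\ge t^{-p}/2$ for all $k$, and hence $B_n(t)\ge n\|\theta_0\|^2t^{-p}/2$. The choice $t=n^{1/(1+p)}$ in (4.1) shows that

$$\rho_n\gtrsim n^{1/(1+p)}\qquad\text{for every }\theta_0\ne0.\tag{4.2}$$

Next suppose that $\theta_{0,k}^2=k^{-1-2\beta}$. Since $1-w_k(t)$ is within a factor 2 of $\min(1,(k/t)^p)$, we have for $t\ge2$

$$B_n(t)\asymp nt^{-p}\sum_{k\le t}k^{p-1-2\beta}+n\sum_{k>t}k^{-1-2\beta}\asymp\begin{cases}nt^{-2\beta},&2\beta<p,\\ nt^{-p}\log t,&2\beta=p,\\ nt^{-p},&2\beta>p.\end{cases}$$

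The number $t_n=n\varepsilon_{n,\alpha,\beta}^2$ equals $n^{1/(1+2\beta)}$, $(n\log n)^{1/(1+p)}$ and $n^{1/(1+p)}$ in these three cases. In each case $B_n(t_n)\asymp t_n$.

The function $B_n$ is linear in the $\theta_{0,k}^2$, with nonnegative coefficients. So (2.2) implies $B_n(t_n)\lesssim t_n$, and the condition in (ii) implies $B_n(t_n)\gtrsim t_n$. By (4.1), and by (4.2) in case (iii), we conclude that

$$\rho_n\lesssim n\varepsilon_{n,\alpha,\beta}^2\ \text{ in case (i)},\qquad \rho_n\gtrsim n\varepsilon_{n,\alpha,\beta}^2\ \text{ in cases (ii) and (iii)}.\tag{4.3}$$

### 4.2. Contraction and sharpness

By (2.3), under the empirical Bayes posterior $n\|\theta-\theta_0\|^2$ is the sum of the squares of independent $N(b_k,w_k)$ variables, where $w_k=w_k(\hat\nu_n)\le1$ and $b_k=w_kY_k-\mu_k$. Its mean is $R_n=\sum_k(b_k^2+w_k)$, and its variance is

$$\sum_k(4b_k^2w_k+2w_k^2)\le4R_n.$$

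If $R_n>0$, then by Chebyshev's inequality it lies in $[R_n/2,\,3R_n/2]$ with posterior probability at least $1-16/R_n$.

Let $\theta_0\ne0$. Then $\rho_n\to\infty$ by (4.2), so the event $\{N\le\rho_n/2\}$ has probability tending to one. On this event (2.9) gives $\rho_n/(2K)\le R_n\le2K\rho_n$, whence

$$\Pi_{\hat\nu_n}\Bigl(\theta:\frac{\rho_n}{4K}\le n\|\theta-\theta_0\|^2\le3K\rho_n\Bigm|X\Bigr)\ge1-\frac{32K}{\rho_n}\to1.\tag{4.4}$$

Together with (4.3) this proves (i), (ii) and (iii) for $\theta_0\neq0$.

If $\theta_0=0$, only (i) is at issue. In this case $\rho_n=0$, so $R_n\le KN$. By Markov's inequality the posterior probability of $\{\|\theta\|>M_n\varepsilon_{n,\alpha,\beta}\}$ is at most $KN/(M_n^2t_n)$, which tends to zero. $\square$

### 4.3. The endpoint $\nu=0$

In [8] the likelihood is maximized over $(0,\infty)$, and the estimator is left arbitrary if there is no maximizer. By continuity a maximizer over $(0,\infty)$ is also one over $[0,\infty)$. The two definitions can therefore differ only if $0$ is a maximizer. By Theorem 2.1 this forces

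$$n\|\theta_0\|^2\le K(\rho_n+N).$$

As $\rho_n=o(n)$ by (4.3), the probability of this event tends to zero if $\theta_0\ne0$. For nonzero signals Theorem 2.2 thus holds under either definition.

For $\theta_0=0$ the estimator cannot be left arbitrary, because with a positive probability that is free of $n$ the function $2\ell_n=V-D$ has no maximizer in $(0,\infty)$. This fact is not needed above, but it is quickly verified.

The function $S=\sum_kw_k$ satisfies $S<D$ on $(0,\infty)$ and $D/S\to p>1$ at infinity, and $S/w_1$ is bounded on bounded intervals. Hence $(1+\eta)S-w_1/2<D$ on $(0,\infty)$, for some $\eta>0$. A random walk with negative drift stays nonpositive with positive probability. So with positive probability $Z_1^2\le1/2$ and $\sum_{k=2}^mZ_k^2\le(1+\eta)(m-1)$ for all $m$. On this event summation by parts gives $V\le(1+\eta)S-w_1/2$, and hence $\ell_n(\nu)<0=\ell_n(0)$ for all $\nu>0$.

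## Appendix

The following is a weighted version of the convergence of Riemann sums.

**Lemma A.1.** *Let $a_k\ge0$ satisfy $m^{-1}\sum_{k\le m}a_k\to1$, and let $f:(0,\infty)\to[0,\infty)$ be decreasing, continuously differentiable and integrable. Then $\sum_kf(k/\nu)a_k$ is finite for every $\nu>0$, and*

$$\frac1\nu\sum_{k=1}^\infty f(k/\nu)a_k\to\int_0^\infty f(x)\,dx,\qquad\nu\to\infty.$$

*Proof.* Put $A(t)=\sum_{k\le t}a_k$. Since $f(y)=\int_y^\infty|f'(x)|\,dx$, Tonelli's theorem gives

$$\frac1\nu\sum_kf(k/\nu)a_k=\int_0^\infty\frac{A(\nu x)}{\nu x}\,x|f'(x)|\,dx,\qquad\int_0^\infty x|f'(x)|\,dx=\int_0^\infty f(x)\,dx.$$

The ratio $A(t)/t$ is bounded on $(0,\infty)$, which gives finiteness. It tends to 1 as $t\to\infty$, which gives the limit by dominated convergence. $\square$
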